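\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_N}

\begin{document}

\title{A Short Proof of Optimality for\\ Recursive $N$-ary ECOC Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Nguyen, Lavalva, Ho, Khan and Kaegi on their recursive $N$-ary error-correcting output code (ECOC) matrices. For an odd prime $N$, the theorem states that the matrix of dimension $N^k$ has row and column distance $(N-1)N^{k-1}$, has no complementary columns, and has no constant column. All three conclusions are read off from one identity, which records how an entry changes when one base-$N$ digit of its row index is increased by one. The argument treats all odd primes, all dimensions and all pairs of columns at once.
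\end{abstract}

\section{Introduction}

The method of error-correcting output codes (ECOC), due to Dietterich and Bakiri \cite{db}, reduces a problem with many classes to an ensemble of problems with few. The reduction is specified by a matrix with one row for each class and one column for each learner. A learner is trained to predict the symbol that its column assigns to the true class, and the predictions are decoded to the nearest row. A good matrix therefore has distant rows, and its columns split the classes in different, nontrivial ways.

Nguyen, Lavalva, Ho, Khan and Kaegi \cite{nguyen} built such matrices over an alphabet of $N$ symbols, $N$ an odd prime, by a block recursion in the manner of Sylvester. Their main theorem \cite[Theorem 12]{nguyen} gives the row and column distances of the resulting matrices $M_k$, and states that no column is constant or a relabeling of another.

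In this paper we derive the whole theorem from the identity
\begin{equation}\label{eq:step}
M_k(x+e_t,y)-M_k(x,y)=y_t-x_t .
\end{equation}
Here $x$ and $y$ are the vectors of base-$N$ digits of a row index and a column index, $e_t$ is the $t$-th unit vector, and arithmetic is modulo $N$. Suppose that the column indices $y$ and $z$ differ in digit $t$. By (\ref{eq:step}), the difference of the two columns advances by a nonzero constant in the direction $e_t$, so it vanishes once in every $N$ steps. This gives the distance. Also by (\ref{eq:step}), the classes $y$ and $y+e_t$ are merged by column $y$ and separated by column $z$. This gives the other two conclusions. The Appendix contains the full proof, including that of (\ref{eq:step}).

\section{Related Work}

Binary Hadamard matrices were used as output codes by \cite{gs}, and random $N$-ary output codes were studied by \cite{zhou}. The matrices $M_k$ and the theorem proved here are due to \cite{nguyen}, whose proof is the only earlier one of the full statement that we know. That proof already shows that the difference of two rows of $M_1$ is an affine function of the position.

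The distance formula has classical antecedents. Generalized Hadamard matrices go back to Butson \cite{butson}. In their additive form, they are square matrices in which the difference of two distinct rows contains every symbol equally often. The recursion of \cite{nguyen} is the Kronecker sum of such matrices; see \cite{shrikhande} and \cite[Section II]{drv}. That a quadratic has equidistributed differences is the basic example in the theory of planar functions \cite{do}, and general constructions of Butson matrices from bilinear forms are given by \cite{ds}. Our distance count is an instance of this familiar idea.

The generalized Hadamard property does not, however, rule out constant or complementary columns (see Section \ref{sec:discussion}). What we add is the observation that (\ref{eq:step}) rules out both, by means of one explicit pair of rows, while also giving the distance. No result from the works above is assumed in the proof.

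\section{ECOC Matrices}

An $N$-ary codeword or matrix has entries in $\{0,\ldots,N-1\}$. The Hamming distance between two codewords is the number of positions at which they differ. We use the following terminology from \cite{nguyen}.

\begin{definition}
The \textbf{row distance} $d_r(M)$ is the least Hamming distance between two rows of $M$ with different indices. The \textbf{column distance} is $d_c(M)=d_r(M^{\mathsf T})$, and the \textbf{total distance} is $d_T(M)=d_r(M)+d_c(M)$.
\end{definition}

\begin{definition}
Two unequal codewords are \textbf{complements} if some permutation of the alphabet, applied entry by entry, turns one into the other.
\end{definition}

Besides large row and column distances (properties P1 and P2 in \cite{nguyen}), two conditions are imposed on the learners:
\begin{itemize}
\item[P3.] No two columns are complements.
\item[P4.] No column is constant.
\end{itemize}

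\begin{definition}[{\cite[Definition 8]{nguyen}}]\label{de:optimal}
An $N$-ary $n\times n$ matrix $M$ with $n=N^k$ is an \textbf{optimal ECOC} matrix if it satisfies P3 and P4 and
\[
d_T(M)=2\left(\frac{N-1}{N}\right)n .
\]
\end{definition}

\section{\textit{N}-ary ECOC Matrices}

We now recall the construction in \cite[Definitions 9--11]{nguyen}.

\begin{definition}\label{de:base}
Let $M_1=[m_{ij}]$, $0\le i,j\le N-1$, be the symmetric matrix with
\begin{equation}\label{eq:base}
m_{ij}=\Bigl(i+\sum_{l=1}^{j-i}(N-l+1)\Bigr)\bmod N \qquad (i\le j).
\end{equation}
\end{definition}

\begin{definition}\label{de:recursive}
For $k\ge1$, let $M_{k+1}$ be the $N\times N$ array of blocks whose $(i,j)$ block is $M_k$ with $m_{ij}$ added to every entry modulo $N$.
\end{definition}

Thus $M_k$ is a symmetric matrix of dimension $N^k$. For example, when $N=3$,
\[
M_1=\begin{bmatrix}0&0&2\\0&1&1\\2&1&2\end{bmatrix}.
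\]
Columns $1$ and $2$ of $M_2$ (counting from $0$), written horizontally, already display both halves of the argument:
\[
\begin{array}{l|ccc|ccc|ccc}
\text{column }1&0&\mathbf{1}&\mathbf{1}&0&1&1&2&0&0\\
\text{column }2&2&\mathbf{1}&\mathbf{2}&2&1&2&1&0&1\\ \hline
\text{difference}&2&0&1&2&0&1&2&0&1
\end{array}
\]
The difference runs through all residues in each group of three. The two entries in bold are equal in column $1$ and unequal in column $2$.

The following is the main theorem of \cite{nguyen}, together with the statement about differences (``multiplicity'') that is added to it in the appendix of that paper.

\begin{theorem}\label{th:main}
Let $N\ge3$ be prime and $k\ge1$. The difference modulo $N$ of any two distinct columns, or rows, of $M_k$ contains each residue exactly $N^{k-1}$ times. Consequently
\begin{align*}
d_r(M_k)=d_c(M_k)&=(N-1)N^{k-1},\\
d_T(M_k)&=2(N-1)N^{k-1}.
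\end{align*}
Properties P3 and P4 also hold, so $M_k$ is an optimal ECOC matrix.
\end{theorem}

Part A of the Appendix proves this directly from Definitions \ref{de:base} and \ref{de:recursive}.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison of Proofs}

The proof in \cite{nguyen} rests on four lemmas. It computes row differences in $M_1$ in three cases and extends the result to shifted matrices. It proves P3 for $M_1$ by evaluating rows at two specially computed indices, with $N=3$ checked separately, and extends this to shifts as well. Two inductions on $k$, each with two cases, then give the theorem. The identity (\ref{eq:step}) replaces all of these steps, and the block recursion is used only to write an entry as a sum over digits.

The new argument also covers a case missed in the proof of \cite[Lemma 17]{nguyen}. The last step there requires $(i-j-2)(i-j)\not\equiv0\pmod N$ for $0\le i<j<N$, which fails when $j-i=N-2$. The lemma itself is true, being part of the case $k=1$ of Theorem \ref{th:main}.

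\subsection{Comparison with Generalized Hadamard Matrices}

Formulas (\ref{eq:quadratic}) and (\ref{eq:digits}) below show that, modulo $N$,
\[
M_k(x,y)=x\cdot y-\sum_t\binom{x_t}{2}-\sum_t\binom{y_t}{2}.
\]
So $M_k$ arises from the Sylvester generalized Hadamard matrix $[x\cdot y]$ of \cite[Section II]{drv} by adding constants to rows and columns. This equivalence accounts for the distances, but not for P3 or P4. Indeed, $[x\cdot y]$ violates both: its column $0$ is constant, and its columns $y$ and $-y$ are complements for $y\ne0$.

\subsection{Comparison of Total Distance}

Definition \ref{de:optimal} prescribes a value of $d_T$. That this value is the largest possible is suggested in \cite{nguyen} on numerical evidence, and is not proved there. For $k\ge2$ it is indeed the largest, by Plotkin's averaging argument \cite{plotkin}, which we reproduce in Part B of the Appendix. For $k=1$ it is not, since the addition table modulo $N$ has $d_T=2N$. Nor does imposing P3 and P4 always help: the ternary matrix with rows $012$, $120$, $021$ satisfies both and has $d_T=5>4$.

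\section{Conclusion}

We have shown that the distance formula and properties P3 and P4 for the matrices of \cite{nguyen} follow from a single first-difference identity. Each hypothesis on $N$ is used once: oddness to divide by $2$, and primality to ensure that a progression with nonzero step visits every residue.

\section{Appendix}

Part A is the complete proof of Theorem \ref{th:main}. Part B, which is not needed for the theorem, supplies the upper bound mentioned in Section \ref{sec:discussion}.

\subsection{Proof of Theorem \ref{th:main}}

Regard the symbols as elements of the field $\F$ of residues modulo $N$. Identify each row or column index $\sum_{t=0}^{k-1}x_tN^t$ with its digit vector $x\in\F^k$, and let $e_t$ be the $t$-th unit vector. Vectors are added in $\F^k$, so there are no carries. We begin with the identity (\ref{eq:step}).

\begin{lemma}\label{le:step}
For all $x,y\in\F^k$ and $0\le t<k$,
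\[
M_k(x+e_t,y)-M_k(x,y)=y_t-x_t .
\]
\end{lemma}

\begin{proof}
For $i\le j$, reducing (\ref{eq:base}) modulo $N$ gives
\begin{equation}\label{eq:quadratic}
m_{ij}=i-\binom{j-i}{2}=\frac{i+j-(i-j)^2}{2}.
\end{equation}
The first and last expressions are symmetric in $i$ and $j$, and $2$ is invertible in $\F$, so they agree as functions of $i,j\in\F$. Hence $m_{i+1,j}-m_{ij}=j-i$ for all $i,j\in\F$.

In Definition \ref{de:recursive}, the leading digits of the two indices select the block, and the remaining digits select the position within it. Unwinding the recursion therefore gives
\begin{equation}\label{eq:digits}
M_k(x,y)=m_{x_0y_0}+\cdots+m_{x_{k-1}y_{k-1}}.
\end{equation}
Replacing $x$ by $x+e_t$ changes only the term $m_{x_ty_t}$, to which it adds $y_t-x_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
As $M_k$ is symmetric, we need only consider columns. Take any $y\ne z$ in $\F^k$, and choose $t$ with $a:=z_t-y_t\ne0$.

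\emph{Distance.} Put $\delta(x)=M_k(x,z)-M_k(x,y)$. By Lemma \ref{le:step},
\[
\delta(x+e_t)=\delta(x)+a .
\]
Since $N$ is prime, $\delta$ takes every value exactly once on each of the $N^{k-1}$ lines $\{x+se_t:s\in\F\}$ that partition $\F^k$. So each residue occurs $N^{k-1}$ times, and the two columns differ in exactly $(N-1)N^{k-1}$ positions.

\emph{P3 and P4.} Lemma \ref{le:step} at $x=y$ gives
\begin{align*}
M_k(y+e_t,y)&=M_k(y,y),\\
M_k(y+e_t,z)&=M_k(y,z)+a .
\end{align*}
In rows $y$ and $y+e_t$, then, column $y$ has equal entries and column $z$ has unequal entries. Hence no map of the alphabet turns column $y$ into column $z$, and column $z$ is not constant. As $y\ne z$ were arbitrary, P3 and P4 hold.
\end{proof}

\subsection{Upper Bound on Total Distance}

The following is a case of the Plotkin bound. Taking $\lambda=N^{k-1}$ shows that, for $k\ge2$, the matrix $M_k$ maximizes each of $d_r$, $d_c$ and $d_T$ among all $N$-ary matrices of its dimension.

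\begin{lemma}
Let $n=\lambda N$ with $\lambda\ge2$ an integer. Every $N$-ary $n\times n$ matrix $M$ has $d_r(M)\le n-\lambda$ and $d_c(M)\le n-\lambda$.
\end{lemma}

\begin{proof}
A column in which the symbol $s$ occurs $c_s$ times separates $n^2-\sum_s c_s^2$ ordered pairs of rows. By the Cauchy--Schwarz inequality, this is at most $n^2-n^2/N=n(n-\lambda)$. Summing over the columns gives $n(n-1)\,d_r(M)\le n^2(n-\lambda)$, so
\[
d_r(M)\le n-\lambda+\frac{n-\lambda}{n-1}<n-\lambda+1 .
\]
Since $d_r(M)$ is an integer, the first bound follows. Transposing gives the second.
\end{proof}

\end{document}
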